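# THE NUMBER OF CYCLES NEEDED BY DYKSTRA'S PROCEDURE FOR STOCHASTICALLY ORDERED MARGINALS

Claude

*Autonomous unpublished manuscript*

Dykstra (1985) computed the $I$-projection $\pi(r)$ of an $m\times m$ table $r$ onto the tables with stochastically ordered marginals by cycling through $m-1$ constraints in their natural order. We ask whether a finer classification requires more cycles. If $r$ is a positive product table, or a mixture of one with a diagonal table, we show that the error in $I$-divergence after $n$ cycles is at most $Ce^{D/2}/n$. Here $D=I(\pi(r)\|r)$ and $C$ is an absolute constant. The order $1/n$ is the worst case already for $m=3$.

For general tables, no bound in terms of $n$ and $D$ alone can tend to zero. For each $m\ge5$ and all sufficiently large $n$, the worst error over tables with $D<3$ is at least a constant times $m/n$.

*Key words and phrases.* $I$-projections, Dykstra's procedure, stochastic ordering, cyclic coordinate descent, isotonic regression, rate of convergence.

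**1. Introduction.** For probability distributions on a finite set, write $I(p\|q)=\sum p\ln(p/q)$. Let $\mathscr E=\bigcap_1^t\mathscr E_i$, where the $\mathscr E_i$ are closed, convex sets of distributions. The minimizers of $I(\cdot\|s)$ over $\mathscr E$ and over $\mathscr E_i$ are the $I$-projections $\pi(s)$ and $\pi_i(s)$. Extending a method of Csiszár (1975) for linear sets, Dykstra (1985) approximated $\pi(r)$ by

$$s_{ni}=p_{n,i-1}\,s_{n-1,i}/p_{n-1,i},\qquad p_{ni}=\pi_i(s_{ni}),\qquad 1\le i\le t, \tag{1.1}$$

where $p_{0i}=s_{0i}=r$ and $p_{n0}=p_{n-1,t}$. We write $p_n=p_{nt}$ for the result of $n$ cycles, and $\bar p_n=t^{-1}\sum_ip_{ni}$ for the cycle average which he recommended.

His worked example concerns $m\times m$ tables. There $t=m-1$ and

$$\mathscr E_i=\{p:\ p(A_i)\ge p(B_i)\},\qquad A_i=\{(a,b):a\le i<b\},\quad B_i=\{(a,b):b\le i<a\}, \tag{1.2}$$

so that $\mathscr E$ consists of the tables with stochastically ordered marginals. For a table of eyesight grades with $m=4$, three cycles were enough. Would a bounded number of cycles still be enough if the grades were subdivided indefinitely?

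There is reason to think not. Neighboring constraints become nearly identical, so that each step gains very little. The usual argument bounds the movement during a cycle by $(2t\times\text{gain})^{1/2}$, and this bound deteriorates as $t$ grows.

Later work on (1.1) by Winkler (1990), Bhattacharya and Dykstra (1997) and Bhattacharya (2006) deals with convergence, duality and general sample spaces. By duality, (1.1) is cyclic coordinate descent. For a fixed positive table it converges geometrically (Luo and Tseng, 1992), at a rate depending on the table. The general bounds of order $1/n$ (Beck and Tetruashvili, 2013; Hong et al., 2017) have constants which grow with $t$, and Sun and Ye (2021) show that such a loss can really occur. The improved bounds of Sun and Hong (2015) for quadratics involve the largest eigenvalue of the Hessian, which here is of order $t$ even for the uniform table.

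Better bounds are known in special cases, which do not include (1.2). Saha and Tewari (2013) require nonpositive mixed partial derivatives, and ours are positive. Peyré (2026) treats two linear sets. Cai, Altschuler and Diakonikolas (2025) treat Osborne's matrix balancing algorithm. Its objective is the function $Z$ of Section 2, but only two steps of each cycle act on a given cell, whereas here all $t$ steps may do so.

We find that the answer depends on the association in the table. Put $D=I(\pi(r)\|r)$, and suppose that

$$r_{ab}=\kappa\,\mu_a\nu_b+(1-\kappa)\rho_a1\{a=b\},\qquad 0<\kappa\le1, \tag{1.3}$$

where $\mu,\nu,\rho$ are probability vectors and $\mu,\nu$ are positive. These are the mover–stayer tables, and $\kappa=1$ is independence. We prove in Theorem 3.1 that

$$I(\pi(r)\|p_n)\le Ce^{D/2}/n$$

with an absolute constant $C$. Neither the number of categories nor the smallest cell enters, and no bound on the multipliers is needed. For bounded $D$, tables (1.3) of any size are therefore no harder, up to a constant, than $3\times3$ tables. Section 4 shows that this fails for general tables, and that averaging over a cycle does not repair it.

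For the tables (1.3), $\pi(r)$ can also be found directly by isotonic regression (Barlow et al., 1972). Our interest is in why the cyclic procedure succeeds. The reason is a monotonicity property, Theorem 2.1, which appears to be new. A cycle improves the dual criterion even after the dual variable has been truncated from below at an arbitrary level.

**2. The procedure.** Let $r$ be positive. Given $\lambda\in[0,\infty)^t$, let $h\in R^m$ have increments $h_{i+1}-h_i=\lambda_i$, and put

$$Z(\lambda)=\sum_{a,b}r_{ab}e^{h_b-h_a},\qquad p^\lambda_{ab}=r_{ab}e^{h_b-h_a}/Z(\lambda).$$

The projection $\pi_i(s)$ multiplies $s$ by $e^c$ on $A_i$ and by $e^{-c}$ on $B_i$, with $c\ge0$ chosen to minimize the total mass, and then normalizes. By induction, $p_{ni}=p^\lambda$, where $\lambda$ starts at $0$ and step $i$ of each cycle minimizes $Z$ over $\lambda_i\ge0$. This is the dual form of Bhattacharya and Dykstra (1997).

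The function $Z$ is strictly convex with compact level sets. Let $\lambda^*$ be its minimizer on $[0,\infty)^t$, and put $Z^*=Z(\lambda^*)$ and $\Lambda=\sum\lambda_i^*$. For every distribution $p$,

$$I(p\|r)=I(p\|p^\lambda)+\sum\lambda_i[p(A_i)-p(B_i)]-\ln Z(\lambda).$$

With the Kuhn–Tucker conditions, this gives $\pi(r)=p^{\lambda^*}$, $Z^*=e^{-D}$ and

$$I(\pi(r)\|p^\lambda)\le\ln(Z(\lambda)/Z^*). \tag{2.1}$$

Equality holds if $\pi(r)$ is symmetric.

Under (1.3) we have $Z=\kappa W^2+1-\kappa$, where

$$W(\lambda)=\min_{c\in R}\Psi(h+c),\qquad \Psi(h)=\sum_{j=1}^m\psi_j(h_j), \tag{2.2}$$

$$\psi_j(s)=\tfrac12(\mu_je^{-s}+\nu_je^{s}). \tag{2.3}$$

A cycle thus minimizes $W$ successively over $\lambda_1\ge0,\dots,\lambda_t\ge0$.

In the rest of this section the $\psi_j$ may be any $C^2$ functions with $\psi_j''>0$ which tend to infinity at $\pm\infty$. Call $h$ *balanced* if $\sum\psi_j'(h_j)=0$, so that $\Psi(h)=W(\lambda)$. For balanced $h$, put

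$$G_i(h)=\sum_{j>i}\psi_j'(h_j)=-\sum_{j\le i}\psi_j'(h_j),\qquad 0\le i\le m.$$

Then $G_0=G_m=0$, and $G_i=\partial W/\partial\lambda_i$ for $1\le i\le t$. Scalars are identified with constant vectors. Maxima $\vee$, minima $\wedge$ and positive parts are taken coordinatewise.

**THEOREM 2.1.** *Let $h$ and $h'$ be the balanced vectors before and after a cycle. For all real $\theta,x,y$,*

$$\Psi(h')+\Psi(\theta)\le\Psi\big(\theta-(x-h')^+\big)+\Psi\big(\theta+(h-y)^+\big). \tag{2.4}$$

PROOF. Let $\lambda,\lambda'$ be the increments of $h,h'$. We run the cycle in continuous time $\tau$, keeping the new multipliers in a vector $u$ and the old ones in a vector $v$, both indexed by $0,\dots,m$. The stages are as follows.

- In stage $0$, when $\tau\le0$, let $u=0$ and $v=(-\tau,\lambda,0)$.
- Stage $i$, for $1\le i\le t$, begins with $u_i=0$ and $v_i=\lambda_i$. First raise $u_i$, or lower $v_i$, until $u_i+v_i=\lambda_i'$. Then raise $u_i$ and lower $v_i$ together until $v_i=0$. All speeds are one.
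- In stage $m$, raise $u_m$ from $0$ to $\infty$.

The coordinates $1,\dots,t$ of $u+v$ follow the polygonal path of the coordinate descent.

Put $U_j=\sum_{i\ge j}u_i$ and $V_j=\sum_{i<j}v_i$ for $1\le j\le m$. As $\tau$ varies, $U$ runs through all the vectors $(x-h')^+$, and $V$ through all the vectors $(h-y)^+$. In stage $i$,

$$U_j=0\ \ (j>i),\qquad V_j=0\ \ (j\le i). \tag{2.5}$$

The vector $V-U$ has increments $u_i+v_i$. Let $\vartheta(\tau)$ be the number for which $z=\vartheta+V-U$ is balanced. Every coordinate of $V-U$ is nonincreasing in $\tau$, so $\vartheta$ is nondecreasing. It is continuous and maps $R$ onto $R$. Choose $\tau_0$ with $\vartheta(\tau_0)=\theta$.

In stage $i$, write $G$, $\dot u$, $\dot v$ for $G_i(z)$, $\dot u_i$, $\dot v_i$. Since $z$ is balanced, $d\Psi(z)/d\tau=G\dot u+G\dot v$. Moreover,

$$G\dot u\le0\quad\text{and}\quad G\dot v\le0. \tag{2.6}$$

Indeed, $G=0$ in stages $0$ and $m$. In the other stages, if only one of $u_i,v_i$ moves, their sum is approaching the minimizer $\lambda_i'$. If both move, the sum equals $\lambda_i'>0$, and so $G=0$.

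Now let $P=\Psi(\theta-U)$ and $Q=\Psi(\theta+V)$. In stage $i$,

$$\dot P=-\dot u\sum_{j\le i}\psi_j'(z_j+\theta-\vartheta),\qquad \dot Q=\dot v\sum_{j>i}\psi_j'(z_j+\theta-\vartheta).$$

The $\psi_j'$ are increasing and $\dot u\ge0\ge\dot v$. Hence $\dot P\le G\dot u$ and $\dot Q\le G\dot v$ before $\tau_0$, and the reverse inequalities hold after $\tau_0$. By (2.6), for all $\tau_1$ and $\tau_2$,

$$P(\tau_1)\ge P(\tau_0)+\int_{\tau_0}^\infty G\dot u\,d\tau,\qquad Q(\tau_2)\ge Q(\tau_0)+\int_{\tau_0}^\infty G\dot v\,d\tau.$$

The two integrals add up to $\Psi(h')-\Psi(z(\tau_0))$. Finally, by (2.5) and the choice of $\tau_0$,

$$P(\tau_0)+Q(\tau_0)=\Psi(\theta)+\Psi(z(\tau_0)).$$

Adding the two inequalities gives (2.4). ∎

Define

$$R(h,\theta)=\Psi(h\vee\theta)-\inf_y\Psi(\theta+(h-y)^+),$$

$$L(h,\theta)=\Psi(h\wedge\theta)-\inf_x\Psi(\theta-(x-h)^+).$$

Both are nonnegative, as the choice $x=y=\theta$ shows. The left side of (2.4) equals $\Psi(h'\vee\theta)+\Psi(h'\wedge\theta)$, which yields the following.

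**COROLLARY 2.1.** *For every real $\theta$,*

$$\Psi(h\vee\theta)-\Psi(h'\vee\theta)\ge R(h,\theta)+L(h',\theta)\ge0.$$

The familiar inequality $\Psi(h')\le\Psi(h)$ is the limiting case $\theta\to-\infty$.

**3. The rate.** We return to (2.3). Let $h^n$ be the balanced vector after $n$ cycles, so that $h^0=0$. Let $h^*$ be the balanced vector with increments $\lambda^*$, and put $\Gamma_n=\Psi(h^n)-\Psi(h^*)$.

**THEOREM 3.1.** *There is an absolute constant $C$ such that, for every $m$, every table (1.3) and every $n\ge1$,*

$$\Gamma_n\le \frac{C\min(1,\Lambda^2)}{n},\qquad I(\pi(r)\|p_n)\le\frac{2Ce^{D/2}\min(1,\Lambda^2)}{n}.$$

*The second bound also holds for $\bar p_{n+1}$ in place of $p_n$. If $\Lambda\le1/8$, one may take $C=128$.*

We shall write $\Gamma_n$ as an integral over levels. Corollary 2.1 says that the part of the error above a given level never grows. We then show that a short interval of levels cannot hold much error for long unless a corresponding amount leaves the levels above.

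The Kuhn–Tucker conditions say that $G_i(h^*)\ge0$, with equality if $h_i^*<h_{i+1}^*$. Hence the $\psi_j'(h_j^*)$ sum to zero over each set on which $h^*$ takes a given value. Let $\sigma$ be the measure which places mass $\psi_j(h_j^*)$ at $h_j^*$ for each $j$. It follows that, for any function $\chi$,

$$\Psi(\chi(h^*))=\int\cosh(\chi(y)-y)\,d\sigma(y),\qquad \int e^{\pm y}\,d\sigma(y)=1. \tag{3.1}$$

In particular, $h_1^*\le0\le h_m^*$. Also $\sigma(R)+\Gamma_n=\Psi(h^n)\le1$.

We use the decomposition by level sets which is familiar in isotonic regression. Put

$$f_n(y)=\sum_{j:\,h_j^n>y}\psi_j'(y)-\sum_{j:\,h_j^*>y}\psi_j'(y).$$

Cancel the common terms and compare each remaining $\psi_j'(y)$ with $\psi_j'(h_j^*)$. This shows that $f_n(y)\ge G_i(h^*)\ge0$, where $i=\#\{j:h_j^n\le y\}$. Integration gives

$$E_n(\theta):=\int_\theta^\infty f_n=\Psi(h^n\vee\theta)-\Psi(h^*\vee\theta),\qquad \Gamma_n=\int_{-\infty}^\infty f_n.$$

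By Corollary 2.1, $E_n(\theta)$ is nonincreasing in $n$, and

$$\sum_{n>N}R(h^n,\theta)\le\Gamma_N,\qquad \sum_{n>N}L(h^n,\theta)\le\Gamma_N. \tag{3.2}$$

**LEMMA 3.1.** *Let $J=[\theta,\theta']$ have length $\eta\in(0,1]$. Put $i=\#\{j:h_j^*<\theta'\}$ and $S=\sigma(\theta,\infty)$. Then*

$$\int_Jf_n\le R(h^n,\theta)-G_i(h^n)\sinh\eta+\eta^2(S+\Gamma_n). \tag{3.3}$$

*The same holds with $i=\#\{j:h_j^*\le\theta\}$, $S=\sigma(-\infty,\theta')$ and $L(h^n,\theta')$ in place of $R(h^n,\theta)$. Furthermore,*

$$\int_\theta^\infty f_n\le R(h^n,\theta)+\tfrac12e^{-\theta},\qquad \int_{-\infty}^\theta f_n\le L(h^n,\theta)+\tfrac12e^{\theta}, \tag{3.4}$$

*and the exponential terms may be omitted if $\theta\ge h_m^*$ and if $\theta\le h_1^*$, respectively.*

We call the two versions of (3.3) its *upper* and *lower* forms.

PROOF. Taking $y=\theta'$ in the definition of $R$ gives

$$E_n(\theta)-R(h^n,\theta)\le\Psi((h^n\vee\theta')-\eta)-\Psi(h^*\vee\theta).$$

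For every vector $z$, we have $\Psi(z-\eta)=\Psi(z)\cosh\eta-\sum\psi_j'(z_j)\sinh\eta$. Also

$$\sum_j\psi_j'(h_j^n\vee\theta')\ge\sum_{j\le i}\psi_j'(\theta')+G_i(h^n)=\sum_j\psi_j'(h_j^*\vee\theta')+G_i(h^n),$$

because $G_i(h^*)=0$. Therefore

$$\Psi((h^n\vee\theta')-\eta)-\Psi((h^*\vee\theta')-\eta)\le E_n(\theta')\cosh\eta-G_i(h^n)\sinh\eta.$$

By (3.1),

$$\Psi((h^*\vee\theta')-\eta)-\Psi(h^*\vee\theta)\le(\cosh\eta-1)S.$$

Since $\cosh\eta-1\le\eta^2$, these inequalities give (3.3). Taking $y\ge h_m^n$ instead gives

$$E_n(\theta)-R(h^n,\theta)\le\Psi(\theta)-\Psi(h^*\vee\theta)=\int_{y>\theta}(\cosh(y-\theta)-1)\,d\sigma(y).$$

This is at most $\frac12e^{-\theta}$, and it vanishes if $\theta\ge h_m^*$.

We have used only that $h^n$ is balanced and nondecreasing. Reverse the categories, interchange $\mu$ and $\nu$, and change the signs of $h^n$ and $h^*$. This reflects $\sigma$ and $f_n$, carries $G_i$ to $G_{m-i}$, and interchanges $R$ and $L$. The remaining statements follow. ∎

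It remains to control the term $G_i(h^n)$, which is negative exactly when $p_n$ violates constraint $i$.

**LEMMA 3.2.** *Suppose that $h_i^*<h_{i+1}^*$ and $\gamma\ge\Gamma_N$. Put $w_*=\sum_{j\le i}\psi_j(h_j^*)$, $\bar w_*=\sum_{j>i}\psi_j(h_j^*)$ and $\omega=\min(w_*,\bar w_*)$.*

(a) *We have*

$$-\sum_{n=N+1}^{2N}G_i(h^n)\le\min(\Lambda/4,\,2\omega^{1/2})+N\gamma\min\big(1,(2\gamma/\omega)^{1/2}\big).$$

(b) *If $0<\zeta<1$ and $G_i(h^n)<-\zeta$ for $T$ consecutive values of $n>N$, then*

$$T\le2+2(\omega+\gamma)\zeta^{-1}\ln(1/\zeta).$$

PROOF. For balanced, nondecreasing $h$, put $c=h_{i+1}$. Define $w,\bar w,\alpha,\beta$ by the identities in $s$

$$\sum_{j\le i}\psi_j(h_j-c+s)=w\cosh(s-\alpha),\qquad \sum_{j>i}\psi_j(h_j-c+s)=\bar w\cosh(s-\beta). \tag{3.5}$$

With $x=\alpha-c$ and $y=c-\beta$, we have

$$G_i(h)=w\sinh x=\bar w\sinh y.$$

Thus $x$, $y$ and $\alpha-\beta$ all have the sign of $G_i(h)$. A subscript $n$ will indicate that $h=h^n$.

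The number $\alpha$ depends only on $\lambda_1,\dots,\lambda_i$, and $\beta$ only on the later multipliers. Immediately after step $i$ of cycle $n+1$ we have $G_i\ge0$. Consequently

$$\alpha_{n+1}\ge\beta_n. \tag{3.6}$$

Since $G_i(h^*)=0$, each of the two parts of $h^*$ minimizes its own part of $\Psi$ among nondecreasing vectors. Hence $w\ge w_*$ and $\bar w\ge\bar w_*$. For $h=h^n$ with $n>N$,

$$(w\cosh x-w_*)+(\bar w\cosh y-\bar w_*)=\Gamma_n\le\gamma, \tag{3.7}$$

and both terms are nonnegative. In particular, $|x|$ and $|y|$ are at most $(2\gamma/\omega)^{1/2}$.

(a) Considering $|x|\le1$ and $|x|\ge1$ separately, we find

$$|w\sinh x-w_*x|\le\min(1,|x|)\,(w\cosh x-w_*),$$

and similarly for $y$. Put $\omega'=w_*\bar w_*/(w_*+\bar w_*)$, which is at most $\min(\omega,1/4)$. Then $\omega'(\alpha-\beta)$ is a convex combination of $w_*x$ and $\bar w_*y$, so

$$|G_i(h^n)-\omega'(\alpha_n-\beta_n)|\le\gamma\min\big(1,(2\gamma/\omega)^{1/2}\big).$$

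By (3.6), $\sum_{n=N+1}^{2N}(\beta_n-\alpha_n)\le\beta_{2N}-\alpha_{N+1}$. We bound the right side in two ways.

The derivative of the first sum in (3.5) at $s=h_1^*$ is at most $\sum_{j\le i}\psi_j'(h_j^*)=0$. Thus $\alpha\ge h_1^*$, and likewise $\beta\le h_m^*$. Next, comparing coefficients in (3.5) gives $we^{-\alpha}\le1$ and $\bar we^{\beta}\le1$. Thus $\alpha\ge\ln\omega$ and $\beta\le-\ln\omega$. Hence

$$\beta_{2N}-\alpha_{N+1}\le\min(\Lambda,\,2\ln(1/\omega)).$$

Part (a) follows, since $\omega\ln(1/\omega)\le\omega^{1/2}$.

(b) Suppose that $G_i(h^n)<-\zeta$, so that $\alpha_n<c_n<\beta_n$. By (3.7), $|G_i|\le(w_*+\gamma)|x|$ and $|G_i|\le(\bar w_*+\gamma)|y|$. Hence

$$\beta_n-\alpha_n\ge\zeta/(\omega+\gamma).$$

The two sums defining $G_i$ show that $-G_i\le e^{c}$ and $-G_i\le e^{-c}$. Thus $|c_n|\le\ln(1/\zeta)$. If this happens for all $n$ from $n_1$ to $n_2$, then by (3.6)

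$$\sum_{n_1<n<n_2}(\beta_n-\alpha_n)\le\alpha_{n_2}-\beta_{n_1}\le c_{n_2}-c_{n_1}\le2\ln(1/\zeta).$$

This proves (b). ∎

If $i$ is $0$ or $m$, then $G_i=0$, and both conclusions hold trivially with $\omega=0$. In either form of (3.3) we have $\omega\le S$.

PROOF OF THEOREM 3.1. As a function of $W$, $Z^{1/2}$ has slope at most one. By (2.1),

$$I(\pi(r)\|p_n)\le2\big((Z/Z^*)^{1/2}-1\big)\le2e^{D/2}\Gamma_n.$$

The same bound holds for all later iterates, and by convexity for $\bar p_{n+1}$. It is enough to bound $\Gamma_N$ when $N$ is a power of two, at the cost of a factor two in $C$.

Suppose that $\Gamma_N\le\gamma$, and put

$$M(J)=\sum_{n=N+1}^{2N}\int_Jf_n.$$

Then $N\Gamma_{2N}\le M(R)$. For an interval $J$ of length $\eta\le1$, either form of (3.3) combines with (3.2) and Lemma 3.2(a) to give

$$M(J)\le\gamma+\Big[\min(\Lambda/4,2\omega^{1/2})+N\gamma\min\big(1,(2\gamma/\omega)^{1/2}\big)\Big]\sinh\eta+N\eta^2\min(1,S+\gamma). \tag{3.8}$$

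*The case $\Lambda\le1/8$.* We may assume $\Lambda>0$. We show by induction that $\Gamma_N\le64\Lambda^2/N$. This holds for $N\le64$, since $\Gamma_0=\int(\cosh y-1)\,d\sigma\le\Lambda^2$.

Assume it for some $N\ge64$, and take $\gamma=64\Lambda^2/N$. Divide $[h_1^*,h_m^*]$ into $N/8$ intervals of length $\eta=8\Lambda/N$, and note that $\sinh\eta\le1.01\eta$. By (3.4) and (3.8),

$$N\Gamma_{2N}\le2\gamma+N\gamma/8+1.01\Lambda(\Lambda/4+N\gamma)+N\eta\Lambda\le27\Lambda^2.$$

This is less than the $32\Lambda^2$ required.

*The general case.* We show that $\Gamma_N\le K/N$, where $K$ is a sufficiently large absolute power of two. This holds for $N\le K$, since $\Gamma_0\le1$. Assume it for some $N\ge K$, and put

$$\gamma=K/N,\qquad \ell=\ln N,\qquad \omega_0=\gamma\ell^4.$$

All implied constants below are absolute and do not depend on $K$.

By (3.2) and (3.4), the levels outside $[-\ell,\ell]$ contribute at most $2\gamma+1\le3$ to $M(R)$. Cover $[-\ell,\ell]$ by three intervals, some of which may be empty: the *top*, where $\sigma(y,\infty)\le\omega_0$; the *bottom*, where $\sigma(-\infty,y)\le\omega_0$; and the remaining *middle*.

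Divide the top into $O(\ell^7)$ intervals $J=[\theta,\theta']$ of length $\eta\le\ell^{-6}$. On each we use the upper form of (3.3), so that $\omega\le S\le\omega_0$. Take $\zeta=\gamma/\ell^2$. By Lemma 3.2(b), there is an integer $T=O(\ell^7)$ such that for each $n>N$ some $n'\in[n,n+T)$ has $G_i(h^{n'})\ge-\zeta$. Since $E_n(\theta')\ge E_{n'}(\theta')$,

$$\int_Jf_n\le E_n(\theta)-E_{n+T}(\theta)+\int_Jf_{n'}.$$

Sum this over $N<n\le2N$. Each $n'$ occurs at most $T$ times, so (3.2) and (3.3) give

$$M(J)\le2T\gamma+2N\eta\zeta+2N\eta^2\omega_0.$$

The top therefore contributes $O(K\ell^{14}/N+K/\ell)$. So does the bottom, by the lower form of (3.3).

Next consider the part of the middle in $[k,k+1]$, for an integer $0\le k\le\ell$. Put $\eta_k=K^{1/2}e^{k/2}/N\le1$, and divide this part into at most $2/\eta_k$ intervals of length at most $\eta_k$. In the upper form of (3.3) we have, by (3.1),

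$$\gamma\le\omega_0\le\omega\le S\le e^{-k}.$$

By (3.8), this part contributes at most

$$2\gamma/\eta_k+4e^{-k/2}+3K\ell^{-2}+2N\eta_ke^{-k}=O(K^{1/2}e^{-k/2}+K\ell^{-2}).$$

The lower form gives the same bound on $[-k-1,-k]$. Adding all the contributions,

$$N\Gamma_{2N}=O\big(K^{1/2}+K/\ell+K\ell^{14}/N\big).$$

If $K$ is large enough, this is at most $K/2$ for all $N\ge K$. The induction is complete, and the two cases together prove the theorem. ∎

The constant obtained in the general case is very large, and we have not tried to reduce it. The case of small $\Lambda$ has a consequence for least squares.

**COROLLARY 3.1.** *Let $\psi_j(s)=a_j(s-y_j)^2/2$, with positive weights $a_j$ summing to one. Let $\Lambda$ be the range of the weighted isotonic regression of $y$. After $n$ cycles of coordinate descent on (2.2), started at $\lambda=0$, the criterion exceeds its minimum by at most $128\Lambda^2/n$, whatever the value of $m$.*

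PROOF. Let $W_\varepsilon$ be given by (2.2) and (2.3) with $\mu_j\propto a_je^{\varepsilon y_j}$ and $\nu_j\propto a_je^{-\varepsilon y_j}$. Then

$$W_\varepsilon(\varepsilon\lambda)=c_\varepsilon\min_s\sum a_j\cosh\varepsilon(h_j+s-y_j),$$

where $c_\varepsilon\to1$ as $\varepsilon\to0$. Thus $\varepsilon^{-2}(W_\varepsilon(\varepsilon\lambda)/c_\varepsilon-1)$ tends locally uniformly to the least squares criterion. The limit is strictly convex, so the rescaled minimizer and the rescaled results of the first $nt$ steps converge. Apply Theorem 3.1 and divide by $\varepsilon^2$. ∎

**4. Three examples.** We first show that the order $\Lambda^2/n$ cannot be improved, even for $3\times3$ product tables. Fix $n$ and $0<\Lambda\le1$, and take

$$\mu\propto(1,\varepsilon,e^{\Lambda}),\qquad \nu\propto(1,\varepsilon,e^{-\Lambda}),\qquad \varepsilon=1/(8n).$$

Then $\lambda^*=(0,\Lambda)$, $\pi(r)$ is symmetric, and $D\le\ln\cosh1$. With $x=\lambda-\lambda^*$,

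$$\frac Z{Z^*}=1+\frac2{(2+\varepsilon)^2}\big[\cosh(x_1+x_2)-1+\varepsilon(\cosh x_1+\cosh x_2-2)\big].$$

The procedure starts at $x=(0,-\Lambda)$. If one coordinate has modulus $y$, the next step gives the other the opposite sign and a modulus $y'$ with $\sinh(y-y')=\varepsilon\sinh y'$. Thus $(1-2\varepsilon)y\le y'\le y$, and the restriction $\lambda\ge0$ never interferes. After $n$ cycles both moduli are at least $\Lambda/2$. Equality in (2.1) then gives

$$I(\pi(r)\|p_n)\ge\Lambda^2/(80n).$$

The second example shows that some restriction on the association is needed. The table is concentrated near the diagonal, and each cycle does little more than reverse the sign of the error.

**THEOREM 4.1.** *For every $n\ge1$ and all sufficiently large $m$, there is a positive $m\times m$ table $r$ with $D<1/2$ such that*

$$\sum_{a,b}|p_{ab}-\pi(r)_{ab}|>1/120\qquad\text{for } p=p_n\text{ and for }p=\bar p_n.$$

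PROOF. Let $w=8n$, and let $q$ be uniform on the band $|a-b|\le w$. Take $r_{ab}\propto q_{ab}e^{(a-b)/w}$. The function $Z$ is still strictly convex with compact level sets. Its minimizer and finitely many iterates therefore change arbitrarily little if the empty cells are given a small mass, and it is enough to treat $r$ itself.

We have $\lambda_i^*=1/w$, $\pi(r)=q$ and $D\le\ln\cosh1<1/2$. Put $x_i=\lambda_i-1/w$. For $w\le i\le m-w$, the derivative $\partial Z/\partial\lambda_i$ is a positive multiple of

$$\sum_{(u,v)\in\Delta}\sinh(x_{i-u+1}+\dots+x_{i+v}),\qquad \Delta=\{(u,v):u\ge1,\ v\ge0,\ u+v\le w\}.$$

For the other $i$, some terms are missing. All the terms are positive if $x_i>1$, so $-1/w\le x_i\le1$ throughout the procedure.

Define $y_0=-1/w$, and define $y_k$ by

$$\sum_\Delta\sinh(uy_k+vy_{k-1})=0. \tag{4.1}$$

At $y_k=0$, the left side has the sign of $y_{k-1}$. At $y_k=-y_{k-1}$, the terms with $v\ge1$ cancel and leave $-\sum_{u=1}^w\sinh(uy_{k-1})$. The root lies between these two points, and the derivative in $y_k$ is at least $\sum_\Delta u=w(w+1)(w+2)/6$. Hence $(1-4/w)|y_{k-1}|\le|y_k|\le|y_{k-1}|$, and

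$$1/(2w)\le|y_k|\le1/w,\qquad k\le n. \tag{4.2}$$

We claim that the value of $x_i$ after cycle $k$ tends to $y_k$ as $\min(i,m-i)\to\infty$. This is true for $k=0$. Assume it for $k-1$, and let $(z_j)_{-\infty<j<\infty}$ be any subsequential limit of the values $(x_{i+j})$ after cycle $k$. Then

$$\sum_\Delta\sinh(z_{j-u+1}+\dots+z_j+vy_{k-1})\ge0,$$

with equality unless $z_j=-1/w$.

Choose $\delta_j$ with $\delta_{j+1}-\delta_j=z_j-y_k$. Subtract (4.1) and apply the mean value theorem. We find that $\delta_{j+1}$ is at least a weighted mean of $\delta_{j-w+1},\dots,\delta_j$, with all weights at least some $c=c(w)>0$. Either it equals this mean, or $z_j=-1/w$ and then $\delta_{j+1}\le\delta_j$. If $l_j$ is the minimum of these $w$ values and $o_j$ is their range, it follows that

$$l_j+co_j\le\delta_{j+1}\le l_j+o_j.$$

Thus $l_j$ is nondecreasing, $l_j+o_j$ is nonincreasing, and $l_{j+w}\ge l_j+co_{j+w}$. Hence $o_j\ge(1+c)o_{j+w}$. Since $o_j$ remains bounded as $j\to-\infty$, it vanishes identically. So $z_j=y_k$ for all $j$, which proves the claim.

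Now let $1\le d\le w$ and $a\le m/10$, with $a\to\infty$, and consider

$$[p_{ni}(a,a+d)-p_{ni}(a+d,a)]/q_{a,a+d}.$$

Up to $o(1)$, this equals $2(Z^*/Z)\sinh(dy_n)$ for $i\ge a+d$ and $2(Z^*/Z)\sinh(dy_{n-1})$ for $i<a$. It is bounded for the remaining $d$ values of $i$. Here $Z$ is the current value, so $1\le Z/Z^*\le\cosh1$. By (4.2), the first expression has constant sign and modulus at least $0.64d/w$, and the second has modulus at most $2.36d/w$. For both $p=p_n$ and $p=\bar p_n$, we therefore have, for large $a$,

$$|p_{a,a+d}-p_{a+d,a}|\ge q_{a,a+d}\,d/(3w).$$

Since $q$ is symmetric, summing over $a$ and $d$ gives

$$\liminf_{m\to\infty}\sum|p-q|\ge\frac{w+1}{60(2w+1)}>\frac1{120}.\qquad∎$$

The last example shows that a full factor $m$ can be lost. As in the quadratic example of Sun and Ye (2021), the Hessian is close to rank one. Two heavy corner cells join the ends of the scale into a circle, around which the error travels. To keep the multipliers positive we use a discrete form of a classical conservation law for the sinh-Gordon equation (see Dodd and Bullough, 1977).

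**THEOREM 4.2.** *There is an absolute constant $c>0$ with the following property. For every $m\ge5$ and all $n\ge n_0(m)$, there is a positive $m\times m$ table $r$ with $D<3$ such that*

$$I(\pi(r)\|p)\ge cm/n\qquad\text{for } p=p_n\text{ and for }p=\bar p_n.$$

PROOF. Put $k=m-2$ and $\phi_j=h_j-j/k$. For $1\le i\le k$, put $x_i=\phi_{i+1}-\phi_i=\lambda_i-1/k$. Let $\langle\cdot\rangle$ denote an average over $1,\dots,k$, and define

$$\xi=\sum_{i=1}^kx_i,\qquad H=k^{-2}\sum_{a,b\le k}\cosh(\phi_b-\phi_a),\qquad F(s)=2\langle\sinh(s-\phi_j)\rangle.$$

Write $H_i=\partial H/\partial x_i$ and $H_0=0$. Then $H_k=0$ and $H_{i-1}-H_i=F(\phi_i)/k$.

*A differential equation.* Consider

$$\dot x_i=H_{i-1}-H_i,\qquad 1\le i\le k, \tag{4.3}$$

started at the increments $\bar x$ of the sequence $\delta\sin(2\pi j/k)$. Here $\delta$ is a small absolute constant. The solution has $\xi=0$, so indices may be read modulo $k$. Put

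$$d_j=kx_j,\qquad s_j=k(d_j-d_{j-1}),\qquad Q=\langle s_j^2+d_j^4/4\rangle.$$

Since $\langle d_j\rangle=0$, both $\max|d_j|$ and the range of $\phi$ are at most $Q^{1/2}$. While $Q\le1$, we have $\dot d_j=F(\phi_j)$ and $\dot s_j=F'(\phi_j)d_{j-1}+O(Q/k)$, with absolute implied constants. Use $2d_{j-1}=d_j+d_{j-1}-s_j/k$, then sum by parts and use $F''=F$. This gives

$$2\langle s_j\dot s_j\rangle=\langle kF'(\phi_j)(d_j^2-d_{j-1}^2)\rangle+O(Q/k)=-\langle F(\phi_j)d_j^3\rangle+O(Q/k).$$

The main term cancels the derivative of $\langle d_j^4/4\rangle$, so $\dot Q=O(Q/k)$. Initially $Q=O(\delta^2)$. We can thus fix $\delta$ so that $Q\le1/4$ up to time $k$. On this interval,

$$\lambda_i=(1+d_i)/k\ge1/(2k). \tag{4.4}$$

Since $H_0=H_k$, we also have

$$\dot H=-\tfrac12\sum_i(H_{i-1}-H_i)^2=-\langle F(\phi_j)^2\rangle/(2k)\ge-6(H-1)/k,$$

where we used $\sinh^2y\le3(\cosh y-1)$ for $|y|\le1$. Initially $H-1\ge\delta^2/2$. Hence at time $k$,

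$$H-1\ge c_0:=e^{-6}\delta^2/2. \tag{4.5}$$

*The table.* The last row will serve only to produce the starting point $\bar x$. Put $\bar h_1=0$ and $\bar h_{i+1}=1+\sum_{j\le i}(\bar x_j+1/k)$. Define $\rho_1,\dots,\rho_k$ by

$$\sum_{b\le i}\rho_be^{\bar h_b}=e^{\bar h_{i+1}}\sinh(\bar h_{i+1}-1),\qquad 1\le i\le k. \tag{4.6}$$

The right side is positive and strictly increasing in $i$. Thus $\rho_b>0$ and $\sum\rho_b\le e^2\sinh1$. With $\varepsilon=k/n$, let $r$ be proportional to the array with entries

- $e^{-1}/2$ in cell $(1,k+1)$ and $e/2$ in cell $(k+1,1)$, the *heavy* cells;
- $\varepsilon k^{-2}e^{(a-b)/k}$ in the cells with $a,b\le k$, the *light* cells;
- $\rho_b$ in cell $(m,b)$, for $b\le k$;
- $\tau>0$ in every other cell.

Before normalization, the heavy and light cells contribute $Z_0=\cosh\xi+\varepsilon H$ to $Z$.

Fix $k$ and $n$, and let $\tau\to0$. The last step of each cycle leaves mass $O(\tau^{1/2})$ in the last row and column. In the limit, therefore, all cycles after the first are coordinate descent for $Z_0$ in $x_1,\dots,x_k$, and their tables vanish outside the heavy and light cells.

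The minimum of the unnormalized $Z$ is $1+\varepsilon+O(\tau^{1/2})$. The function $Z_0$ has compact level sets and attains its minimum $1+\varepsilon$ only at $x=0$. Hence $\pi(r)$ tends to the table $q$ proportional to $1/2$ on the heavy cells and to $\varepsilon k^{-2}$ on the light cells. For large $n$ the limiting array has total mass less than $11$, so $D<3$ for small $\tau$. By lower semicontinuity of $I$, it is enough to prove the lower bound in the limit $\tau=0$.

*The iterates.* Now fix $k$ and let $n\to\infty$, so that $\varepsilon\to0$. At $\varepsilon=0$, with $h_1=0$, the equations (4.6) are the optimality conditions for the first $k$ steps. The first cycle thus gives $x=\bar x+(1,0,\dots,0)+o(1)$. The second gives $x=\bar x+o(1)$, with $\xi=0$.

As long as the multipliers remain positive, step $i$ ends with $\sinh\xi=-\varepsilon H_i$. Each further cycle therefore changes $x_i$ by $\varepsilon(H_{i-1}-H_i)+O(\varepsilon^2)$ and ends with $\xi=0$. By (4.4), this description is valid in a fixed neighborhood of the solution of (4.3). The cycles form an Euler scheme with step $\varepsilon$, so throughout cycle $n$ the vector $x$ tends to the solution at time $k$.

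Let $\phi$ denote that solution. For $p=p_n$ and for $p=\bar p_n$, we have $p_{ab}/q_{ab}\to e^{\phi_b-\phi_a}$ on the light cells. Every term of $I(q\|p)=\sum[q\ln(q/p)-q+p]$ is nonnegative. Keeping only the light cells and using (4.5),

$$I(q\|p)\ge\varepsilon(H-1-o(1))\ge(c_0-o(1))\,k/n.$$

Since $k\ge3m/5$, the theorem holds with $c=c_0/2$. ∎

The tables in Theorems 4.1 and 4.2 have bounded $D$ but large $\Lambda$. We have not proved an upper bound matching Theorem 4.2 for arbitrary tables.
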